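# The "More for Less"-Paradox with Infinite Supply and Demand: An Exact Characterization of Immune Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Althöfer and Schäfer showed that a countable nonnegative cost matrix without bad quadruples is immune against the "more for less"-paradox up to an arbitrarily small error $\varepsilon$, and that this error cannot always be avoided. We determine exactly when it can: a matrix is immune with $\varepsilon=0$ if and only if it contains neither a bad quadruple nor an infinite configuration which we call a *bad ladder*. The characterization holds for all nonnegative real measurable costs and σ-finite supplies and demands, on arbitrary measurable spaces with measurable points. The immune countable matrices form a non-Borel set, so no criterion with only countably many finite tests exists.

In the same measurable setting we also characterize immunity up to $\varepsilon$ for axial transportation problems with any number of indices.

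**Keywords:** transportation paradox - infinite transportation problem - multi-index transportation problem - forbidden configuration

## 1 Introduction

A transportation problem has a set $X$ of sources (*rows*), a set $Y$ of sinks (*columns*), and a unit cost $c_{ij}\in[0,\infty)$ for every *cell* $(i,j)\in X\times Y$. Throughout, all spaces are nonempty measurable spaces whose one-point sets are measurable, and $c$ is measurable for the product σ-algebra. An *instance* $(a,b)$ consists of σ-finite measures $a$ on $X$ and $b$ on $Y$ with the same total mass $|a|=|b|\le\infty$. A *plan* for $(a,b)$ is a measure $x$ on $X\times Y$ with marginals $x_X=a$ and $x_Y=b$. We put
$$\operatorname{cost}(x)=\int c\,dx,\qquad \mathrm{TP}(a,b)=\inf\{\operatorname{cost}(x): x\text{ is a plan for }(a,b)\}.$$
For $X=Y=\mathbb N=\{0,1,\dots\}$, the cost is an infinite matrix and $a,b$ are nonnegative sequences.

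Charnes & Klingman [3] and Szwarc [12] observed that larger supplies and demands can be cheaper to serve. We call $c$ *strongly immune* against this paradox if, for all instances with $a\le a'$ and $b\le b'$, and for every plan $x'$ for $(a',b')$, some plan $x$ for $(a,b)$ satisfies
$$\operatorname{cost}(x)\le\operatorname{cost}(x').$$
We call $c$ *weakly immune* if the bound $\operatorname{cost}(x')+\varepsilon$ can be met for every $\varepsilon>0$. For finite matrices the two notions agree. Rows $i,s$ and columns $j,t$ form a *bad quadruple* if $c_{ij}>c_{it}+c_{sj}$.

**Theorem 1.1 (Deineko, Klinz, Woeginger [6])** *A finite nonnegative matrix is immune if and only if it has no bad quadruple.*

**Theorem 1.2 (Althöfer, Schäfer [1, Theorem 3.1 and Section 2])** *Every nonnegative $\mathbb N\times\mathbb N$ matrix without bad quadruples is weakly immune. Some of these matrices are not strongly immune.*

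Althöfer and Schäfer also removed the $\varepsilon$ for instances with finite total supply. Their work leaves open which infinite matrices are strongly immune. The later work known to us concerns finite problems. Immune matrices are used in interval transportation problems [4], Das, Acharya & Basu [5] give a condition for the paradox to occur in solid transportation problems, and Rada et al. [11] study immunity for network flows with interval capacities. For duality in countable transportation problems see [10].

Section 2 introduces ladders and gives examples. Section 3 extends the positive part of Theorem 1.2 to measurable spaces and any number of indices, with a necessary and sufficient condition. Section 4 contains the main result, Theorem 4.1: for two indices, strong immunity is equivalent to the absence of bad quadruples and bad ladders. There we also determine which countable matrices without bad quadruples always admit optimal plans, and we show that strong immunity is not a Borel property. Section 5 has some final remarks.

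We borrow three ideas. Inequality (2.1) and the split of an instance into a large head and a cheap tail come from [1]. The partial plans of Section 4 draw on a reservoir, as in the transport problem of Figalli & Gigli [8]; see also [2]. One step in the proof of Theorem 4.3 is a measure version of the argument behind the Erdős–Dushnik–Miller partition theorem [7].

## 2 Ladders and a Family of Counter-Examples

Put
$$d_i=\inf_j c_{ij},\qquad e_j=\inf_i c_{ij},\qquad r_{ij}=c_{ij}-e_j\ge 0 .$$
Taking infima in the definition shows that $c$ has no bad quadruple if and only if
$$c_{ij}\le d_i+e_j\quad\text{for all }i,j. \tag{2.1}$$

A *vanishing diagonal* is a sequence of cells $(i_k,j_k)_{k\ge1}$ with pairwise distinct rows, pairwise distinct columns, and $c_{i_kj_k}\to0$. It is a *column ladder* with *foot* $t\in Y$ if one of the following holds.

- **Type I:** $r_{i_kj_k}<r_{i_kt}$ for all $k$.
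- **Type II:** $r_{i_kj_k}=r_{i_kt}$ for all $k$, and $r_{i_kj_k}<r_{i_kj_l}$ for all $l<k$.

The ladder is *bad* if its foot attains its infimum, that is, if $c_{st}=e_t$ for some row $s$. *Row ladders* are the column ladders of the transposed cost, and "ladder" means either kind. A subsequence of a ladder is a ladder with the same foot and type.

The counter-example in [1] has $c_{ii}=2^{-i}$ and $c_{ij}=2^{-i}+2^{-j}$ for $i\ne j$. Here $r_{kk}=0<2^{-k}=r_{k0}$ for $k\ge1$, and $c_{00}=e_0$. So the cells $(k,k)$ form a bad ladder of type I.

The next examples show that type II is needed as well. Let $\prec$ be a linear order on $\{1,2,\dots\}$. Define the $\mathbb N\times\mathbb N$ matrix $C^\prec$ by $c_{ij}=2^{-i}+2^{1-j}-w_{ij}$, where
$$w_{ij}=\begin{cases}1&\text{if }i=j=0,\\ 2^{-i-1}&\text{if }i\ge1\text{ and }j=0,\\ 2^{-i-1}&\text{if }1\le j\le i\text{ and }j\preceq i,\\ 0&\text{otherwise.}\end{cases}$$

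**Proposition 2.1** *The matrix $C^\prec$ has no bad quadruple and no bad ladder of type I. It has a bad ladder of type II if and only if $\prec$ is not a well-order.*

**Proof:**
We have $0\le w_{ij}<2^{1-j}$ and $w_{ij}\le2^{-i}$, with equality in the last bound only at $(0,0)$. Hence $d_i=2^{-i}$, $e_j=2^{1-j}$, and (2.1) holds. No row attains its infimum, and column $0$ is the only column that does. Since $r_{ij}=2^{-i}-w_{ij}\ge r_{i0}$ for all $i,j$, column $0$ is not the foot of a ladder of type I.

Take a ladder of type II with foot $0$. After passing to a subsequence, $i_k\ge1$ and $1\le j_1<j_2<\cdots$. The equality $r_{i_kj_k}=r_{i_k0}$ gives $j_k\le i_k$ and $j_k\preceq i_k$. For $l<k$ we have $j_l\le i_k$ and $r_{i_kj_l}>r_{i_k0}$, which forces $j_l\succ i_k\succeq j_k$. So $\prec$ is not a well-order.

Conversely, let $n_1\succ n_2\succ\cdots$. We may assume $n_1<n_2<\cdots$. Then the cells $(n_k,n_k)$ form a ladder of type II with foot $0$. ■

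## 3 Weak Immunity with Any Number of Indices

### 3.1 Slices and Frames

We need the north-west rule for a σ-finite measure $m$. Split its space, up to a null set, into at most countably many sets $E_n$ with $0<m(E_n)<\infty$. Split $[0,|m|)$ into consecutive intervals $J_n$ of lengths $|J_n|=m(E_n)$. For an interval $I\subseteq[0,|m|)$ define the *slice*
$$m[I]=\sum_n\frac{|I\cap J_n|}{|J_n|}\;m|_{E_n}.$$
It has mass $|I|$. The slices belonging to a partition of $[0,|m|)$ into countably many intervals add up to $m$.

It follows that σ-finite measures $m_1,\dots,m_p$ of equal mass always have a *coupling*, that is, a measure on the product space with these marginals. Partition $[0,|m_1|)$ into bounded intervals $I_n$ of positive length and take
$$\sum_n|I_n|^{1-p}\,m_1[I_n]\otimes\dots\otimes m_p[I_n].$$

Now fix $p\ge2$ and a measurable cost $c:X_1\times\dots\times X_p\to[0,\infty)$. A cell is a point $z=(z_1,\dots,z_p)$. An instance $a=(a_1,\dots,a_p)$ consists of σ-finite measures of equal mass, and its plans are their couplings. Immunity is defined as before.

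A *frame* is a tuple $F=(z^1,\dots,z^p)$ of cells, not necessarily distinct. Deleting the $k$th coordinate of $z^k$, for every $k$, leaves the instance
$$a^F_k=\sum_{m\ne k}\delta_{z^m_k}\qquad(k=1,\dots,p).$$
The frame is *bad* if $\mathrm{TP}(a^F)>c(z^1)+\dots+c(z^p)$. For $p=2$ the frame $((s,j),(i,t))$ leaves the instance $(\delta_i,\delta_j)$, so bad frames are just bad quadruples.

All instances $a^F$ can be handled by one polytope. Let $L$ be the set of $\ell\in\{1,\dots,p\}^p$ with $\ell_k\neq k$ for all $k$. Let $P$ consist of the nonnegative vectors $(\theta_\ell)_{\ell\in L}$ with $\sum_{\ell:\,\ell_k=m}\theta_\ell=1$ for all $m\ne k$. Each $\theta\in P$ gives the plan
$$\sum_{\ell\in L}\theta_\ell\,\delta_{(z_1^{\ell_1},\dots,z_p^{\ell_p})}$$
for $a^F$. Every plan for $a^F$ arises in this way: share the mass of each cell equally among the $\ell$ that represent it. Fix a list of the finitely many vertices of $P$, and let $\xi_F$ be the plan given by the first vertex of least cost. Then $\xi_F$ is optimal for $a^F$ and depends measurably on $F$.

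### 3.2 The Characterization

**Theorem 3.1** *For every $p\ge2$, a measurable cost $c:X_1\times\dots\times X_p\to[0,\infty)$ is weakly immune if and only if it has no bad frame.*

We first prove the following auxiliary theorem, which has no error term.

**Theorem 3.2** *Let $c$ have no bad frame. Let $a\le a'$ be instances, where $a$ has finite mass, and let $x'$ be a plan for $a'$. Then some plan $x$ for $a$ satisfies $\operatorname{cost}(x)\le\operatorname{cost}(x')$.*

**Proof of Theorem 3.2:**
We may assume $\operatorname{cost}(x')<\infty$. Let $f_k=da_k/da'_k$, with values in $[0,1]$. The measure $(\max_kf_k(z_k))\,x'$ is finite, is at most $x'$, and has marginals at least $a_k$. Replacing $x'$ by it, we may assume that $x'$ is finite. Its marginals are then $a_k+s_k$, where the surpluses $s_k$ have a common finite mass $s$.

Put $g_k=ds_k/d(a_k+s_k)$ and $\sigma_k=\frac1p\,g_k(z_k)\,x'$. Then $\sum_k\sigma_k\le x'$. The $k$th marginal of $\sigma_k$ is $s_k/p$, so every $\sigma_k$ has mass $s/p$. Let $\Gamma$ be a coupling of $\sigma_1,\dots,\sigma_p$. This is a measure on frames, and we set
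$$x^1=x'-\sum_k\sigma_k+\int\xi_F\,d\Gamma(F).$$
The $k$th marginal of the integral is the $k$th marginal of $\sum_{m\ne k}\sigma_m$. Hence $x^1$ has marginals $a_k+(1-\frac1p)s_k$. As no frame is bad, $\operatorname{cost}(x^1)\le\operatorname{cost}(x')$. Also $\|x^1-x'\|\le2s$ in total variation.

Repeating this step gives measures $x^n$ with marginals $a_k+(1-\frac1p)^ns_k$ such that
$$\operatorname{cost}(x^n)\le\operatorname{cost}(x'),\qquad\|x^{n+1}-x^n\|\le2s\,(1-\tfrac1p)^n .$$
They converge in total variation to a plan $x$ for $a$. For every $M$,
$$\int\min(c,M)\,dx=\lim_n\int\min(c,M)\,dx^n\le\operatorname{cost}(x').$$
Letting $M\to\infty$ finishes the proof. ■

**Proof of Theorem 3.1:**
If $F$ is a bad frame, then $x'=\sum_m\delta_{z^m}$ has marginals at least $a^F$ and costs less than $\mathrm{TP}(a^F)$. So $c$ is not weakly immune.

Now assume that no frame is bad, and let $a\le a'$, $x'$ and $\varepsilon>0$ be given. We may assume that $\operatorname{cost}(x')<\infty$ and, by Theorem 3.2, that $a$ has infinite mass. With $f_k$ as above, the measure $x_k=f_k(z_k)\,x'$ has $k$th marginal $a_k$, infinite mass and finite cost. Choose $T>0$ with
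$$\sum_{k=1}^p\operatorname{cost}\bigl(x_k\bigl[[T,\infty)\bigr]\bigr)\le\varepsilon .$$
Let $I_0=[0,T)$ and $I_n=[T+n-1,T+n)$ for $n\ge1$. Let $a^n_k$ be the $k$th marginal of $x_k[I_n]$. Then $a^n$ is an instance of finite mass $|I_n|$, and $\sum_na^n=a$.

The marginals of $x'$ dominate $a^0$. For $n\ge1$, those of $\sum_kx_k[I_n]$ dominate $a^n$. Theorem 3.2 therefore gives plans $y^n$ for $a^n$ with
$$\operatorname{cost}(y^0)\le\operatorname{cost}(x'),\qquad\operatorname{cost}(y^n)\le\sum_k\operatorname{cost}(x_k[I_n])\quad(n\ge1).$$
Their sum is a plan for $a$ of cost at most $\operatorname{cost}(x')+\varepsilon$. ■

## 4 Strong Immunity against the Transportation Paradox

### 4.1 Removing the Error Term

We return to two indices.

**Theorem 4.1** *A measurable cost $c:X\times Y\to[0,\infty)$ is strongly immune if and only if it contains neither a bad quadruple nor a bad ladder.*

*If $c$ has a bad ladder but no bad quadruple, then the paradox already occurs for countably supported 0-1 supplies and demands, when a single entry is raised from $0$ to $1$.*

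The two directions rest on two auxiliary theorems, which we prove first.

**Theorem 4.2** *Let $c$ have no bad quadruple, let $t$ be the foot of a column ladder, and let $s$ be any row. Then there is a vanishing diagonal $(i_k,j_k)_{k\geq 1}$, avoiding row $s$ and column $t$, such that*
$$v=e_t+\sum_{k\ge1}c_{i_kj_k}<\infty$$
*and every plan for $a=\sum_k\delta_{i_k}$, $b=\delta_t+\sum_k\delta_{j_k}$ costs more than $v$.*

**Proof of Theorem 4.2:**
Take a ladder with foot $t$, of type I if there is one. Pass to a subsequence that has summable costs and avoids $s$ and $t$. To shorten notation, write $k$ for row $i_k$, write $l$ for column $j_l$, and write $0$ for column $t$.

After further thinning we shall find $\varphi_k,\psi_k\ge0$ with $\varphi_k+\psi_k=c_{kk}$ such that, with $\psi_0=e_0$,
$$\Delta_{kl}=c_{kl}-\varphi_k-\psi_l\ge0\qquad(k\ge1,\ l\ge0).$$
Every plan $x$ for $(a,b)$ then has
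$$\operatorname{cost}(x)=v+\sum_{k,l}\Delta_{kl}x_{kl},$$
and it remains to show that the last sum is positive.

**Case 1** The ladder has type I.

Choose $\varphi_k$ with $r_{kk}<\varphi_k<r_{k0}$ and put $\psi_k=c_{kk}-\varphi_k$. By (2.1), $r_{k0}\le d_k\le c_{kk}$. Thus $0<\varphi_k<d_k$ and $0<\psi_k<e_k$. Since $c_{ll}\to0$, we can pass to a subsequence with
$$c_{ll}<\min(d_k-\varphi_k,\ e_k-\psi_k)\qquad(1\le k<l).$$
For these $k,l$ we get $\varphi_k+\psi_l<d_k\le c_{kl}$ and $\varphi_l+\psi_k<e_k\le c_{lk}$. Moreover $\Delta_{kk}=0$ and $\Delta_{k0}=r_{k0}-\varphi_k>0$. Every plan ships one unit to column $0$, so the sum is positive.

**Case 2** The ladder has type II, and $t$ is not the foot of a ladder of type I.

There is an $N$ with $r_{kl}\ge r_{k0}$ for all $k,l\ge N$. Otherwise we could choose cells $(k_n,l_n)$, with both indices strictly increasing, such that $r_{k_nl_n}<r_{k_n0}$. By (2.1) their costs are at most $c_{k_nk_n}+c_{l_nl_n}\to0$, so they would form a ladder of type I with foot $t$.

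Discard the cells before the $N$th and renumber. Put $\varphi_k=r_{kk}=r_{k0}$ and $\psi_l=e_l$. Then $\Delta_{kl}=r_{kl}-r_{k0}\ge0$, with strict inequality for $1\le l<k$.

Suppose the sum vanishes for a plan $x$. Then, for every $n$, columns $1,\dots,n$ are served by rows $1,\dots,n$ alone. This exhausts these rows, so $x_{10}=\dots=x_{n0}=0$. Hence column $0$ receives nothing, a contradiction. ■

For the converse we use a simple observation. Let $y$ be a measure of finite cost with σ-finite marginals. Each row, each column and each set $\{c\ge\eta\}$ with $\eta>0$ has finite $y$-measure. Choosing cells one at a time, we see that
$$\text{every measurable set }S\text{ with }y(S)=\infty\text{ contains a vanishing diagonal.} \tag{4.1}$$
If (2.1) holds and $(i_k,j_k)$ is a vanishing diagonal, then $e_j\le c_{i_kj}\le e_j+c_{i_kj_k}$ for all $j$. So $e$ is a uniform limit of measurable functions, and $e$ and $r$ are measurable. This applies wherever they are integrated below.

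A *partial plan* for $(a,b)$ is a pair of measures $(y,\beta)$ with $y_X=a$ and $y_Y+\beta=b$. Thus all supply is shipped, but the demand $\beta$ remains open. Its *value* is
$$\operatorname{cost}(y)+\int e\,d\beta .$$

**Theorem 4.3** *Let $c$ have no bad quadruple. Let $(a,b)$ be an instance of infinite mass with a partial plan $(y,\beta)$ of finite value $v$.*

*(a) We have $\mathrm{TP}(a,b)\le v$.*

*(b) If no plan for $(a,b)$ has cost at most $v$, then some measurable set of positive $\beta$-measure consists of feet of column ladders.*

**Proof of Theorem 4.3:**
Write $\beta=\sum_{m\ge1}\beta^m$ with finite measures $\beta^m$.

For (a), fix $\varepsilon>0$. By (4.1) there are distinct rows $s_m$ with $d_{s_m}|\beta^m|\le2^{-m}\varepsilon$. The measure $y+\sum_m\delta_{s_m}\otimes\beta^m$ is a plan for the instance $(a+\sum_m|\beta^m|\delta_{s_m},\,b)$. By (2.1) it costs at most $v+\varepsilon$. Theorem 3.1 gives $\mathrm{TP}(a,b)\le v+\varepsilon$, which proves (a).

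For (b), assume that no plan costs at most $v$. Then $\beta\ne0$, and by (a) no partial plan has value less than $v$.

The idea is to serve an open column $t$ by redirecting shipments from a cell $(i,j)$ to $(i,t)$. This moves the open demand to column $j$ and changes the value by $r_{it}-r_{ij}$ per unit. If ladders are absent, we can repeat this forever without raising the value, and in the end no demand is open.

A redirection is described by a measure $\gamma$ on triples $(t,i,j)$. We write $\gamma^t,\gamma^j,\gamma^{ij},\gamma^{it}$ for its images under the corresponding projections. For each column $t$ put
$$A_t=\{(i,j):r_{it}<r_{ij}\},\qquad B_t=\{(i,j):r_{it}>r_{ij}\}.$$
By Tonelli's theorem, $y(A_t)$ and $y(B_t)$ are measurable in $t$.

**Reduction to ties:**
We claim that $y(A_t)=0$ for $\beta$-almost all $t$. Otherwise the set $\{(t,i,j):r_{it}<r_{ij}\}$ has positive $\beta\otimes y$-measure inside some rectangle with sides of finite measure. Restrict $\beta\otimes y$ to this part of the set and multiply by a small constant. This gives a finite $\gamma\ne0$ with $\gamma^t\le\beta$ and $\gamma^{ij}\le y$. Then
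$$(y-\gamma^{ij}+\gamma^{it},\ \ \beta-\gamma^t+\gamma^j)$$
is a partial plan of value $v+\int(r_{it}-r_{ij})\,d\gamma<v$. All integrals here are finite, because $e_j\le c_{ij}$ and $c_{it}\le c_{ij}+e_t$. This contradiction proves the claim.

If $y(B_t)=\infty$, then (4.1) shows that $t$ is the foot of a ladder of type I. If these columns have positive $\beta$-measure, we are done. So we may assume that $\beta$ is concentrated on
$$T=\{t:\ y(A_t)=0,\ y(B_t)<\infty\}.$$
It suffices to show that every column in $T$ is the foot of a ladder. Suppose that $t_0\in T$ is not.

**Construction of a set of cells:**
We claim that there is a measurable set $S$ with
$$y(S)=\infty\qquad\text{and}\qquad y(S\cap B_j)<\infty\ \text{ for every }(i,j)\in S. \tag{4.2}$$
Assume there is none. The set $S_0=\{(i,j):r_{it_0}=r_{ij}\}$ has infinite measure, since $t_0\in T$. Suppose that $S_{k-1}$, of infinite measure, and cells $(i_l,j_l)$ for $l<k$ have been chosen. Remove from $S_{k-1}$ the rows and columns of these cells, and all cells of cost at least $1/k$. The remainder $S'$ has infinite measure. As it violates (4.2), it contains a cell $(i_k,j_k)$ for which $S_k=S'\cap B_{j_k}$ has infinite measure.

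The cells obtained form a vanishing diagonal in $S_0$. For $l<k$ we have $(i_k,j_k)\in S_l\subseteq B_{j_l}$, that is, $r_{i_kj_k}<r_{i_kj_l}$. This is a ladder of type II with foot $t_0$, contrary to our assumption. The claim follows.

**Construction of one redirection:**
The measurable set $U=\{t:y(S\setminus B_t)=\infty\}$ contains $T$. By (4.2) it also contains the column of every cell in $S$.

Let $\alpha$ be a finite measure concentrated on $U$, and let $\eta>0$. Fix sets $E_1\subseteq E_2\subseteq\cdots$ of finite $y$-measure that cover $X\times Y$. For $t\in U$ let $D_t=(E_n\cap S)\setminus B_t$, where $n=n(t)$ is the least index for which this set has $y$-measure greater than $|\alpha|/\eta$. The function $n(t)$ is measurable. Let $\gamma$ have density $\mathbf 1_{D_t}(i,j)/y(D_t)$ with respect to $\alpha\otimes y$. Then
$$\gamma^t=\alpha,\qquad\gamma^{ij}\le\eta\,y,\qquad r_{it}\le r_{ij}\quad\gamma\text{-almost everywhere}. \tag{4.3}$$
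Since $D_t\subseteq S$, the measure $\gamma^j$ is again finite and concentrated on $U$. So the construction can be iterated.

**Construction of the plan:**
For each $m\ge1$ put $\alpha_{m,0}=\beta^m$. For $n\ge1$ let $\gamma_{m,n}$ be the measure just constructed for $\alpha=\alpha_{m,n-1}$ and $\eta=2^{-m-n}$, and put $\alpha_{m,n}=\gamma_{m,n}^j$. By (4.3), the sum $\gamma=\sum_{m,n\ge1}\gamma_{m,n}$ satisfies
$$\gamma^{ij}=h\,y\ \text{ for some function }0\le h\le1,\qquad\gamma^t=\beta+\gamma^j .$$
Define $x=(1-h)\,y+\gamma^{it}$. The measures $\gamma^{it}$ and $\gamma^{ij}$ have the same $X$-marginal, so $x_X=a$. Moreover,
$$x_Y=((1-h)\,y)_Y+\gamma^j+\beta=y_Y+\beta=b .$$
Hence $x$ is a plan for $(a,b)$. All terms in the following estimate are nonnegative:
$$\begin{aligned}\operatorname{cost}(\gamma^{it})&=\int r_{it}\,d\gamma+\int e\,d\gamma^t\\&\le\int r_{ij}\,d\gamma+\int e\,d\gamma^j+\int e\,d\beta\\&=\operatorname{cost}(h\,y)+\int e\,d\beta .\end{aligned}$$
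Therefore $\operatorname{cost}(x)\le v$. This contradiction proves (b). ■

**Proof of Theorem 4.1:**
A bad quadruple rules out even weak immunity, by Theorem 3.1. Assume from now on that there is none.

Suppose there is a bad ladder. By symmetry we may take it to be a column ladder, with foot $t$ and $c_{st}=e_t$. Apply Theorem 4.2. The measure $x'=\delta_{(s,t)}+\sum_k\delta_{(i_k,j_k)}$ is a plan for $(a+\delta_s,b)$ of cost $v$, while every plan for $(a,b)$ costs more. This proves necessity and the second assertion.

Conversely, suppose that $c$ is not strongly immune. Then there are instances $(a,b)\le(a',b')$ and a plan $x'$ for $(a',b')$ such that every plan for $(a,b)$ costs more than $K=\operatorname{cost}(x')$. Plans exist, so $K<\infty$. By Theorem 3.2, $|a|=\infty$. We shall find a bad ladder.

Let $f=da/da'$ and $g=db/db'$, regarded as functions on $X\times Y$ with values in $[0,1]$. Put
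$$y^0=\min(f,g)\,x',\qquad\rho=(f-g)^+x',\qquad\sigma=(g-f)^+x'.$$
Then
$$(y^0+\rho)_X=a,\qquad(y^0+\sigma)_Y=b,\qquad y^0+\rho+\sigma\le x'.$$
After transposing if necessary, $|\rho|\le|\sigma|$. By slicing, write $\sigma=\sigma'+\tau$ with $|\sigma'|=|\rho|$.

Take a coupling of $\rho$ and $\sigma'$, and let $y^1$ be its image under the map $((i,t),(s,j))\mapsto(i,j)$. The marginals of $y^1$ are $\rho_X$ and $\sigma'_Y$. As no quadruple is bad, $\operatorname{cost}(y^1)\le\operatorname{cost}(\rho)+\operatorname{cost}(\sigma')$. Thus $y=y^0+y^1$ and $\beta=\tau_Y$ form a partial plan for $(a,b)$, whose value $v$ satisfies
$$v+\int r\,d\tau=\operatorname{cost}(y)+\operatorname{cost}(\tau)\le K .$$

Theorem 4.3(a) gives $v\ge\mathrm{TP}(a,b)\ge K$. Hence $v=K$, and $r=0$ holds $\tau$-almost everywhere. Theorem 4.3(b) gives a set $T$ of feet of column ladders with $\tau(X\times T)=\beta(T)>0$. So some cell $(s,t)$ has $t\in T$ and $r_{st}=0$. A ladder with foot $t$ is bad, and Theorem 4.1 is proved. ■

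### 4.2 Existence of Optimal Plans

For countable matrices, Theorem 3.3 of [1] provides optimal plans when the total supply is finite and some plan has finite cost. In the absence of bad quadruples, ladders decide whether this extends to infinite total supply.

**Corollary 4.4** *Let $C$ be a nonnegative $\mathbb N\times\mathbb N$ matrix without bad quadruples. Every instance with $\mathrm{TP}(a,b)<\infty$ has an optimal plan if and only if $C$ has no ladder of type I, bad or not.*

**Proof:**
If there is a ladder, say a column ladder, take the instance of Theorem 4.2. Every plan for it costs more than $v$. Theorem 4.3(a), applied to $(\sum_k\delta_{(i_k,j_k)},\delta_t)$, gives $\mathrm{TP}(a,b)\le v$. So no plan is optimal.

Now assume that there is no ladder of type I. Then there is no ladder at all, since deleting the first cell of a column ladder of type II leaves a ladder of type I with foot $j_1$, and likewise for rows.

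Let $\mathrm{TP}(a,b)<\infty$. The sums $D=\sum_i a_id_i$ and $E=\sum_j b_je_j$ are finite, as each is a lower bound for the cost of every plan. By (2.1), $w_{ij}=d_i+e_j-c_{ij}$ lies in $[0,\min(d_i,e_j)]$. Every plan $x$ has
$$\operatorname{cost}(x)=D+E-\sum_{i,j}w_{ij}x_{ij}.$$
The cells outside $\{0,\dots,N\}^2$ contribute at most $\sum_{i>N}a_id_i+\sum_{j>N}b_je_j$ to the last sum. This bound is independent of $x$ and tends to $0$.

By a diagonal argument, some minimizing sequence of plans converges entrywise to a matrix $y^0$. By Fatou's lemma, $\alpha=a-y^0_X$ and $\beta^0=b-y^0_Y$ are nonnegative. The uniform bound gives
$$\mathrm{TP}(a,b)=D+E-\sum_{i,j}w_{ij}y^0_{ij}=\operatorname{cost}(y^0)+\sum_i\alpha_id_i+\sum_j\beta^0_je_j .$$
By symmetry assume $|\alpha|\le|\beta^0|$. Add to $y^0$ a coupling of $\alpha$ with a slice of $\beta^0$ of mass $|\alpha|$. By (2.1), the result is a partial plan of value at most $\mathrm{TP}(a,b)$. If $|a|<\infty$, then $|\alpha|=|\beta^0|$ and this is already a plan. Otherwise Theorem 4.3(b) provides an optimal plan. ■

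### 4.3 There Is No Borel Criterion

One might hope to replace ladders by a condition built from countably many inequalities between entries, their infima and their limits. Such a condition would define a Borel set of matrices. We exclude this by the standard method of reduction from well-orders. By the theorem of Lusin and Sierpiński, the well-orders form a complete coanalytic, hence non-Borel, subset of the space of linear orders on a countably infinite set [9, Section 27].

**Corollary 4.5** *The strongly immune matrices form a complete coanalytic subset of $[0,\infty)^{\mathbb N\times\mathbb N}$ with the product topology. In particular, this set is not Borel.*

**Proof:**
Being a bad ladder is a Borel condition on the matrix, the foot and the sequence of cells together. So the matrices with a bad ladder form an analytic set, and Theorem 4.1 shows that the strongly immune ones form a coanalytic set.

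Each entry of $C^\prec$ depends on at most one comparison in $\prec$, so the map $\prec\;\mapsto C^\prec$ is continuous. By Proposition 2.1 and Theorem 4.1, $C^\prec$ is strongly immune if and only if $\prec$ is a well-order. ■

## 5 Concluding Remarks

- By Theorem 4.1, a measurable two-index cost is strongly immune if and only if all its countable submatrices are. Also, the $\varepsilon$ in Theorem 1.2 can always be dropped when no row and no column attains its infimum.
- Theorems 3.1 and 3.2 characterize the immune finite arrays for the axial $p$-index problem. For fixed $p$ and an array with $N$ cells, checking all frames takes $O(N^p)$ arithmetic operations and comparisons.
- For $p\ge3$ we have characterized weak immunity, and have removed the error term when the smaller instance has finite mass. We do not know a characterization of strong immunity for $p\ge3$ with infinite mass.
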